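# Nonlinear robust optimization on a ball: the limits of curvature-based bounds for polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the Hessian of a constraint function with respect to the uncertainty is bounded above by $2\bar\lambda I$ on the unit ball. Then the Lagrangian overestimate of Houska and Diehl exceeds the worst case by at most $\bar\lambda$. We ask how far this guarantee can be improved in polynomial time when the function is a polynomial of fixed degree $d$. For even $d\ge4$ and $\gamma_d=8/(d(d+2))$, no constant below $1-\gamma_d$ is attainable unless P = NP, even if the curvature bound has a global sum-of-squares certificate. If such a certificate exists, the lowest-order moment relaxation attains $2/3$ for quartics and $1-(8-o(1))/d^2$ for large even $d$, which matches the lower bound. Without a certificate, a cutting plane method attains every constant above $1-\gamma_d/3$. For cubics, a semidefinite program attains $1/3$, which is optimal under the exponential time hypothesis. None of these constants depends on the dimension.

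**Keywords** Robust optimization · Semi-infinite optimization · Convex polynomials · Moment relaxations · Hardness of approximation

**Mathematics Subject Classification** 90C34 · 90C22 · 90C60

## 1 Introduction

We study robust constraints of the form

$$V(x):=\max_{w\in\mathcal B}F(x,w)\le0,\qquad \mathcal B:=\{w\in\mathbb R^n: |w|\le1\},\tag{1}$$

where $|\cdot|$ is the Euclidean norm, $n$ is large, and $F$ need not be concave in $w$. In practice $V$ is replaced by a computable upper bound. The difference between the two is the conservatism of the bound.

One such bound comes from linearizing in $w$ [9]. Houska and Diehl [13] assume that $\nabla_w^2F\preceq2\bar\lambda I$ and use the concave problem

$$M(x):=\max_{w\in\mathcal B}\;F(x,w)+\bar\lambda\,(1-|w|^2),\tag{2}$$

which is related to the $\alpha$-relaxation on boxes [10]. They show that (2) is never worse than linearization. They also show that it is exact for quadratic $F$ if the sharp eigenvalue bound is used [13, Lemmas 1 and 2]. In general we have $V\le M\le V+\bar\lambda$. Thus the conservatism is $0$ in degree two, and at most $\bar\lambda$ in every degree. Our question is what the best efficient bound can achieve between these extremes.

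Exact maximization on a ball is NP-hard from degree three onwards [17]. The known approximation ratios for general polynomials grow with $n$ [7, 14], and constant ratios are excluded under the exponential time hypothesis (ETH) [4]. Recent work gives quasi-polynomial schemes with error relative to the range on an enclosing $\ell_1$-ball [6], and exact relaxations for sufficiently regularized quartics [20]. The closest sharp results known to us are the multiplicative thresholds for norm problems in [8, 12]. These works do not determine the error relative to a curvature bound.

We prove the following bounds on the least conservatism attainable in polynomial time, in units of $\bar\lambda$. Here $\gamma_d:=8/(d(d+2))$, and "certified" means that $\bar\lambda|w|^2-F$ is sos-convex in $w$.

| Degree | Curvature bound | Upper bound | Lower bound |
|---|---|---|---|
| $3$ | valid on $\mathcal B$ | $1/3$ | $1/3$ under ETH |
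| $4$ | certified | $2/3$ | $2/3$ if P ≠ NP |
| even $d\to\infty$ | certified | $1-(1-O(d^{-1/6}))\gamma_d$ | $1-\gamma_d$ if P ≠ NP |
| even $d\ge4$ | valid on $\mathcal B$ | $1-\gamma_d/3$ | $1-\gamma_d$ if P ≠ NP |

In particular, if P ≠ NP, the guarantee of (2) can be improved by a fraction of order $d^{-2}$ and no more.

Section 2 fixes the setting and records a curvature inequality for convex polynomials. Section 3 combines its extremal polynomial with the label cover technique of [8, 12] to prove NP-hardness. Section 4 treats bounds that need no certificate, including the cubic case. Section 5 analyzes the moment relaxation. Its main ingredient strengthens Lasserre's Jensen inequality [16]: the mean can be replaced by a Gaussian vector that retains a fraction $(1-o(1))\gamma_d$ of the covariance. Section 6 concludes.

## 2 Robust constraints with a curvature bound

We fix the decision $x$ and omit it from the notation. An instance consists of a polynomial $F\in\mathbb Q[w]$ of degree at most $d$ and a rational $\bar\lambda>0$. The degree is fixed, while $n$ is part of the input. We set

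$$G(w):=\bar\lambda|w|^2-F(w).$$

**Assumption 1** We have $\nabla^2G(w)\succeq0$ for all $w\in\mathcal B$.

This is the assumption made in [13]. Convexity of polynomials is hard to verify [2], and the usual tractable substitute is the following stronger condition.

**Assumption 2** The polynomial $G$ is sos-convex, that is, $z^T\nabla^2G(w)z$ is a sum of squares of polynomials in $(w,z)$.

**Definition 1** A constant $c$ is *attainable* on a class of instances if a deterministic polynomial-time algorithm returns, for each instance in the class, a number $U$ with

$$V\le U\le V+c\bar\lambda .$$

We write $c_d$ and $c_d^{\rm sos}$ for the infima of the attainable constants under Assumptions 1 and 2, respectively.

The algorithm need not check that its input belongs to the class. Clearly $c_d^{\rm sos}\le c_d\le c_{d+1}$, and (2) gives $c_d\le1$. Unless stated otherwise, we scale $F$ so that $\bar\lambda=1$.

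### 2.1 A curvature inequality

The next lemma evaluates a classical Christoffel function. The facts used in its proof can be found in [19].

**Lemma 1** *Let $d\ge2$ be even. Every polynomial $p$ of degree at most $d-2$ that is nonnegative on $[0,1]$ satisfies*

$$\int_0^1(1-t)\,p(t)\,dt\ \ge\ \frac{\gamma_d}{2}\,p(0).\tag{3}$$

*Equality holds for $p=q^2$, where $q$ is a rational polynomial of degree $d/2-1$ with $q(0)=1$.*

*Proof* Put $k=d/2-1$. By the Markov–Lukács theorem, $p=p_1^2+t(1-t)p_2^2$ with $\deg p_1\le k$. It therefore suffices to treat $p=p_1^2$. The Jacobi polynomials $P_j(t):=P_j^{(1,0)}(2t-1)$ are orthogonal for the weight $2(1-t)$ on $[0,1]$. Their squared norms are $1/(j+1)$, and $P_j(0)=(-1)^j$. Expanding $p_1$ in this basis and applying Cauchy–Schwarz gives

$$p_1(0)^2\le\sum_{j=0}^k(j+1)\int_0^12(1-t)p_1^2\,dt=\frac2{\gamma_d}\int_0^1(1-t)p_1^2\,dt .$$

Equality holds for $q=\gamma_d\sum_{j=0}^k(-1)^j(j+1)P_j$. □

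For even $d$, Taylor's formula and Assumption 1 now give, for all $w,y\in\mathcal B$,

$$G(w)\ge G(y)+\nabla G(y)^T(w-y)+\frac{\gamma_d}2(w-y)^T\nabla^2G(y)(w-y).\tag{4}$$

With a smaller constant of the same order, (4) is due to Ahmadi, Chaudhry and Zhang [1]; see also [18, Lemma 2.1].

We define the extremal polynomial $\varphi$ by $\varphi''=2q^2$ and $\varphi(0)=\varphi'(0)=0$, and we put $f(t):=t^2-\varphi(t)$. Then $\varphi$ is sos-convex and nonnegative, and $t^3$ divides $f$. Hence there is a rational constant $C=C(d)\ge1$ with

$$f(1)=1-\gamma_d,\qquad f(t)\le\min\{t^2,\,C|t|^3\}\quad\text{for all }t\in\mathbb R.\tag{5}$$

For $d=4$ we obtain $q(t)=1-2t$ and $f(t)=\frac43t^3-\frac23t^4$.

## 3 A lower bound on the conservatism

By (5), the sum $\sum_if(a_i)$ equals $1-\gamma_d$ if $a$ is a standard basis vector. It cannot be much above zero if $a$ is a unit vector with small entries. We use this difference to encode a labelling problem.

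A *label cover* instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labelling $A:\mathcal V\to[R]$ satisfies $e=\{u,v\}$ if $\pi_{eu}(A(u))=\pi_{ev}(A(v))$. We use the following result of Guruswami, Raghavendra, Saket and Wu [12], as stated in [8, Theorem 2.1].

**Proposition 1** *For every $\zeta>0$ there is an integer $D$ with the following property. For every $\sigma>0$ there are $R,R'$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies less than a fraction $\zeta$ of the edges. The instances can be assumed to satisfy:*

1. *For each vertex $v$ and labels $i\ne j$, at most a fraction $\sigma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
2. *Every fibre of every $\pi_{ev}$ has at most $D$ elements.*
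3. *Any fraction $\delta$ of the vertices induces at least a fraction $\delta^2/2$ of the edges.*

**Theorem 1** *Let $d\ge4$ be even and let $0<\epsilon<1/6$ be rational. For instances of degree at most $d$ with $\bar\lambda=1$ that satisfy Assumption 2, it is NP-hard to distinguish*

$$V\ge1-\gamma_d-2\epsilon\qquad\text{from}\qquad V\le2\epsilon .$$

*Consequently, $c_d\ge c_d^{\rm sos}\ge1-\gamma_d$ unless P = NP.*

*Proof* We choose the constants in the order

$$\alpha=\frac{\epsilon^2}{C},\quad J=\frac{16}{\epsilon\alpha^2},\quad K=\frac{2}{\epsilon^5\alpha^2},\quad\zeta=\frac{4\epsilon^4}{J^2},\quad D=D(\zeta),\quad\sigma=\frac{2\epsilon^4}{D^4J^2}.$$

Take an instance from Proposition 1 with $N$ vertices. Our variables are $b=(b_v)_{v\in\mathcal V}$ with $b_v\in\mathbb R^R$. For $a\in\mathbb R^R$, let $\pi_{ev}a\in\mathbb R^{R'}$ be the vector of the sums of $a$ over the fibres of $\pi_{ev}$. Define

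$$\psi(a):=\sum_{i=1}^Rf(a_i)-\epsilon|a|^4,\qquad
\Psi(b):=\mathbb E_v\,\psi(b_v)-K\,\mathbb E_{e=\{u,v\}}|\pi_{eu}b_u-\pi_{ev}b_v|^2,$$

where both averages are uniform. Choose a rational $\rho>0$ with $N\le\rho^2\le(1+\epsilon)N$, and set $F(w):=N\rho^{-2}\Psi(\rho w)$. With $b=\rho w$ we have

$$G(w)=\frac N{\rho^2}\Big(\mathbb E_v\Big[\sum_i\varphi(b_{v,i})+\epsilon|b_v|^4\Big]+K\,\mathbb E_e|\pi_{eu}b_u-\pi_{ev}b_v|^2\Big).$$

Every term is sos-convex, since $\varphi''=2q^2$ and $\nabla^2|a|^4=4|a|^2I+8aa^T$. Thus Assumption 2 holds.

Suppose first that a labelling satisfies all edges. Let $b_v$ be the standard basis vector of the label of $v$. Then $w=b/\rho\in\mathcal B$ and

$$F(w)\ge\frac{1-\gamma_d-\epsilon}{1+\epsilon}\ge1-\gamma_d-2\epsilon .$$

Conversely, suppose that $V>2\epsilon$, so that $\Psi(b)>2\epsilon$ for some $b$. We construct a labelling that satisfies at least a fraction $\zeta$ of the edges. By (5),

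$$\psi(a)\le|a|^2-\epsilon|a|^4\le\frac1{4\epsilon},\qquad\psi(a)\le C\|a\|_\infty|a|^2.$$

Hence the set $\mathcal V'=\{v:\psi(b_v)>\epsilon\}$ contains at least a fraction $4\epsilon^2$ of the vertices. Each $v\in\mathcal V'$ satisfies $|b_v|^2<1/\epsilon$ and $\|b_v\|_\infty>\alpha$. Moreover,

$$\mathbb E_e|\pi_{eu}b_u-\pi_{ev}b_v|^2\le\frac1{4\epsilon K}.\tag{6}$$

The remaining decoding step follows [8, 12]. For $v\in\mathcal V'$ put

$$I_v=\{i:|b_{v,i}|\ge\alpha/4\},\qquad I'_v=\{i:|b_{v,i}|\ge\alpha/(4D)\}.$$

Then $1\le|I_v|\le J$ and $|I_v'|\le D^2J$. Call an edge $e=\{u,v\}$ inside $\mathcal V'$ *good* if $\pi_{eu}$ is injective on $I'_u$, $\pi_{ev}$ is injective on $I'_v$, and $|\pi_{eu}b_u-\pi_{ev}b_v|\le\alpha/4$.

At least $8\epsilon^4|\mathcal E|$ edges lie inside $\mathcal V'$. By a union bound over endpoints and pairs of labels, injectivity fails on at most $\sigma D^4J^2|\mathcal E|=2\epsilon^4|\mathcal E|$ of them. By (6) and Markov's inequality, the last condition fails on at most $2\epsilon^4|\mathcal E|$ edges. So at least $4\epsilon^4|\mathcal E|$ edges are good.

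On a good edge, choose $i$ with $|b_{u,i}|>\alpha$ and put $j=\pi_{eu}(i)$. The other labels in this fibre lie outside $I'_u$. Therefore $|(\pi_{eu}b_u)_j|>3\alpha/4$, and hence $|(\pi_{ev}b_v)_j|>\alpha/2$. The fibre $\pi_{ev}^{-1}(j)$ contains at most one label of $I'_v$, and its labels outside $I_v'$ contribute at most $\alpha/4$ in absolute value. It must therefore contain a label of $I_v$.

Now label each $v\in\mathcal V'$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $J^{-2}$. The expected fraction of satisfied edges is thus at least $\zeta$, as required.

Finally, an algorithm attaining $c<1-\gamma_d-4\epsilon$ distinguishes the two cases, and $\epsilon$ is arbitrary. □

**Remark 1** The hardness does not come from a loose choice of $\bar\lambda$. Append a variable $w_0$ and add $s^2f(w_0/s)$ to $F$. Since $f$ is bounded above, this changes $V$ by $O(s^2)$. It preserves Assumption 2 and makes $2$ an eigenvalue of $\nabla^2F(0)$.

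## 4 Upper bounds without a certificate

### 4.1 A cutting plane method

We first show that an improvement of order $d^{-2}$ is possible under Assumption 1 alone.

**Theorem 2** *For every even $d\ge4$ we have $c_d\le1-\gamma_d/3$.*

*Proof* Write $\gamma=\gamma_d$ and $c=1-\gamma/3$. Consider the convex body

$$\mathcal C=\{(m,Y):Y\succeq mm^T,\ \operatorname{tr}Y\le1\}$$

and, for $y\in\mathcal B$, the affine functions

$$\ell_y(m,Y)=\operatorname{tr}Y-G(y)-\nabla G(y)^T(m-y)-\frac\gamma2\big\langle\nabla^2G(y),\,Y-my^T-ym^T+yy^T\big\rangle .$$

By (4), we have $\ell_y(w,ww^T)\ge F(w)$ for all $w\in\mathcal B$. We claim that for each $(m,Y)\in\mathcal C$ there is an explicit random point $y\in\mathcal B$ with

$$\mathbb E\,\ell_y(m,Y)\le V+c.\tag{7}$$

Put $\Sigma=Y-mm^T$ and $\tau=\operatorname{tr}\Sigma\le1-|m|^2$. If $\tau\le c$, we take $y=m$, since $\ell_m(m,Y)\le F(m)+\tau$.

Otherwise put $v=1-c/\tau\in(0,\gamma/3]$, and write $\Sigma=\sum_ia_ia_i^T$ with pairwise orthogonal $a_i$. Let $y=m+z$, where $z=\sqrt{3v}\sum_i\xi_ia_i$ and the $\xi_i$ are independent and uniform on $[-1,1]$. Then $|z|^2\le3v\tau\le\gamma-3|m|^2$. Thus $y\in\mathcal B$, because

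$$(|m|+|z|)^2\le\tfrac43(3|m|^2+|z|^2)\le\tfrac43\gamma<1.$$

Integration by parts in each $\xi_i$ gives

$$\mathbb E\,\nabla G(y)^Tz=\frac{3v}2\sum_i\mathbb E\,(1-\xi_i^2)\,a_i^T\nabla^2G(y)a_i\le\frac\gamma2\,\mathbb E\langle\nabla^2G(y),\Sigma\rangle .$$

The matrix paired with $\nabla^2G(y)$ in $\ell_y$ is $\Sigma+zz^T\succeq\Sigma$. Consequently,

$$\mathbb E\,\ell_y(m,Y)\le|m|^2+\tau-\mathbb E\,G(y)=\mathbb E\,F(y)+(1-v)\tau\le V+c,$$

which proves (7).

Now fix $\epsilon>0$ and a trial value $U$. We run the ellipsoid method [11] on

$$\mathcal K=\{p\in\mathcal C:\ell_y(p)\ge U+2\epsilon\text{ for all }y\in\mathcal B\}.$$

A centre outside $\mathcal C$ is separated from $\mathcal C$. At a centre in $\mathcal C$, we use the affine function $\mathbb E\,\ell_y$, whose coefficients are expectations of polynomials of fixed degree.

Finite precision suffices here. The $\ell_y$ have a common Lipschitz constant of polynomial bit length, and an approximate spectral decomposition amounts to using a nearby point of $\mathcal C$. So we can compute in polynomial time a rational affine function $\tilde\ell$ that is within $\epsilon$ on $\mathcal C$ of an average of the $\ell_y$, and that is at most $V+c+2\epsilon$ at the centre.

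If $\tilde\ell\ge U$ at the centre, we stop and conclude that $V\ge U-c-2\epsilon$. Otherwise the inequality $\tilde\ell\ge U$ separates the centre from $\mathcal K$.

If $V\ge U+3\epsilon$ and $w$ is a maximizer, then $\mathcal K$ contains all points of $\mathcal C$ near $(w,ww^T)$. By the Lipschitz bound, it then contains a ball whose radius has polynomial bit length, and the method must stop within a polynomial number of steps. If it has not stopped by then, we conclude that $V\le U+3\epsilon$. Bisection on $U$ now attains $c+6\epsilon$. □

### 4.2 Cubic constraints

For $d=3$, let $S_3$ be the maximum of $L(F)$ over all linear functionals $L$ on polynomials of degree at most three such that

- $L(1)=1$, $L(|w|^2)\le1$, and $L$ takes values in $[-1,1]$ on monomials;
- $L(p^2)\ge0$ for all affine $p$;
- $L\big((aw-y)^T\nabla^2G(w)(aw-y)\big)\ge0$ for all $(a,y)\in\mathbb R\times\mathbb R^n$.

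The last two conditions are matrix inequalities of order $n+1$. Under Assumption 1, evaluation at any point of $\mathcal B$ is feasible, so $V\le S_3$. The feasible set is bounded. Within the hyperplane $L(1)=1$, it contains a full-dimensional simplex spanned by evaluations at rational grid points. Hence $S_3$ can be computed to any prescribed accuracy in polynomial time [11].

**Theorem 3** *If $d=3$ and Assumption 1 holds, then $V\le S_3\le V+\bar\lambda/3$. Thus $c_3\le1/3$. Under ETH, $c_3=1/3$.*

*Proof* For $y\in\mathcal B$ put $\sigma(y)=\min\{1,\frac12\lambda_{\min}(\nabla^2G(y))\}$ and $\kappa(y)=\frac23\sigma(y)$. We apply Brouwer's theorem to the map that sends $y$ to the projection of $y-\nabla G(y)+2\kappa(y)y$ onto $\mathcal B$. At a fixed point $y$,

$$\nabla G(y)=2(\kappa-\nu)y,\qquad\nu\ge0,\qquad\nu(1-|y|)=0 .$$

Every cubic satisfies the identity

$$G(w)=G(y)+\nabla G(y)^T(w-y)+(w-y)^T\Big(\tfrac13\nabla^2G(y)+\tfrac16\nabla^2G(w)\Big)(w-y).$$

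Apply a feasible $L$ to it. Since $|L(w)|\le1$, we have $\nu\,y^T(L(w)-y)\le0$, and we obtain $L(G)\ge G(y)+\kappa\,(L(|w|^2)-|y|^2)$. With $\tau=1-|y|^2$, this gives

$$S_3\le F(y)+(1-\kappa)\tau.\tag{8}$$

If $\tau=0$ or $\sigma=1$, the claimed bound follows.

Otherwise $\nu=0$, and $\nabla^2G(y)$ has a unit eigenvector $e$ with eigenvalue $2\sigma$. The line $y+te$ meets the unit sphere at $t=-a$ and $t=b$, where $a,b>0$ and $ab=\tau$. At both points $2t\,y^Te=\tau-t^2$, and so

$$G(y+te)=G(y)+\kappa\tau+(\sigma-\kappa)t^2+\chi t^3$$

with a common constant $\chi$. Give $-a$ and $b$ probabilities proportional to $b^3$ and $a^3$. Then $\mathbb E\,t^3=0$ and $\mathbb E\,t^2=\tau^2/(a^2-ab+b^2)\le\tau$. Hence

$$V\ge1-G(y)-\sigma\tau=F(y)+(1-\sigma)\tau .$$

Together with (8), this yields $S_3-V\le\sigma\tau/3\le1/3$.

For the lower bound we use the following result [4, Theorems 2.5 and 9.4]. Under ETH, no polynomial-time algorithm approximates $\|A\|_{2\to4}=\max_{|x|\le1}\|Ax\|_4$ within a constant factor.

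For a nonzero matrix $A$ with rows $a_1,\dots,a_k$, consider $F(x,y)=\sum_iy_i(a_i^Tx)^2$ on the unit ball in $(x,y)$. Its maximum is $V=\frac2{3\sqrt3}\|A\|_{2\to4}^2$. By Banach's theorem [3], a symmetric trilinear form on a Euclidean space has the same norm as its cubic form. Hence $\nabla^2F\preceq6VI$ on the ball, and Assumption 1 holds with $\bar\lambda=3U$ whenever $U\ge V$.

Suppose that some $c<1/3$ is attainable. Start with $U_0=\sum_i|a_i|^2\in[V,3kV]$. Obtain $U_{j+1}$ by running the algorithm with $\bar\lambda=3U_j$ and rounding the result up to a multiple of $U_0/(3k)$. Then $V\le U_{j+1}\le2V+3cU_j$. After $O(\log k)$ rounds we have $U_j\le3V/(1-3c)$. This is a constant-factor approximation, which contradicts ETH. □

## 5 The moment relaxation with a certified curvature bound

In this section $d\ge4$ is even and Assumption 2 holds. The moment relaxation [15] of lowest order is

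$$S:=\max_L L(F)\quad\text{s.t.}\quad L(1)=1,\quad L(p^2)\ge0,\quad L\big((1-|w|^2)\tilde p^2\big)\ge0.\tag{9}$$

Here $L$ is a linear functional on polynomials of degree at most $d$, and the constraints range over $\deg p\le d/2$ and $\deg\tilde p\le d/2-1$. These constraints bound $L$ by one in absolute value on every monomial. As in Sect. 4.2, we have $V\le S$, and $S$ can be computed to any prescribed accuracy in polynomial time.

### 5.1 Reduction to three variables

Fix an optimal $L$ and put

$$m=L(w),\qquad\Sigma=L\big((w-m)(w-m)^T\big)\succeq0,\qquad\tau=\operatorname{tr}\Sigma\le1-|m|^2.$$

Then

$$S=|m|^2+\tau-L(G).\tag{10}$$

Let $g$ be a centred Gaussian vector with covariance $\Sigma$. Rounding with such a vector is standard; see, e.g., [5]. We need to know how large a multiple of $g$ can be added to $m$ before the expected value of $G$ exceeds $L(G)$. To answer this, we take two copies $L_x,L_y$ of $L$, acting on separate variables $x$ and $y$, and define

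$$\Gamma(r,t,s):=\mathbb E\,L_xL_y\,G\big(m+rg+t(x-m)+s(y-m)\big)-G(m).\tag{11}$$

In particular,

$$\Gamma(r,0,0)=\mathbb E\,G(m+rg)-G(m),\qquad\Gamma(0,1,0)=L(G)-G(m).$$

**Definition 2** A polynomial $\Gamma(r,t,s)$ is *admissible* if it is convex on $\mathbb R^3$, vanishes at the origin, and satisfies

$$\Gamma(r,t,s)=\Gamma(-r,t,s)=\Gamma(r,s,t),\tag{12}$$

$$\Gamma_s(r,t,0)=0,\qquad\Gamma_r(r,t,0)=r\,\Gamma_{ss}(r,t,0).\tag{13}$$

**Lemma 2** *The polynomial (11) is admissible and has degree at most $d$.*

*Proof* By Assumption 2, $z^T\nabla^2G(w)z=\sum_k(z^TQ_k(w))^2$ with $\deg Q_k\le d/2-1$. Each second directional derivative of $\Gamma$ is therefore obtained by applying $\mathbb E\,L_xL_y$ to a sum of squares of polynomials of degree at most $d/2$ in $(x,y)$. The functional $L_xL_y$ is nonnegative on such squares, because a Kronecker product of positive semidefinite moment matrices is positive semidefinite. Hence $\Gamma$ is convex.

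The degree bound, the value at the origin and (12) are immediate. The first identity in (13) follows from $L_y(y-m)=0$. Finally,

$$\Gamma_{ss}(r,t,0)=\mathbb E\,L_x\big\langle\nabla^2G(m+rg+t(x-m)),\Sigma\big\rangle,$$

and Gaussian integration by parts shows that $\Gamma_r(r,t,0)$ is $r$ times this expression. □

An admissible polynomial has zero gradient at the origin, so it is nonnegative. This recovers Lasserre's inequality $L(G)\ge G(m)$ [16]. By (10), we get

$$S\le F(m)+\tau\le V+\tau.\tag{14}$$

Note also that $\Gamma(r,0,0)$ is even and convex, and hence nondecreasing for $r\ge0$.

### 5.2 Quartic constraints

**Lemma 3** *Every admissible $\Gamma$ of degree at most four satisfies $\Gamma(1/\sqrt3,0,0)\le\Gamma(0,1,0)$.*

*Proof* By (12) and the first identity in (13), no monomial of $\Gamma$ has an odd exponent of $r$, or exponent one in $t$ or $s$. Comparing coefficients in the second identity then gives

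$$\Gamma=a\,(r^2+t^2+s^2)+k\,(r^2+t^2+s^2)^2+b\,(t^3+s^3)+c\,(t^4+s^4).$$

Convexity in $r$ implies $k\ge0$. The coefficient of $x^2$ in $\Gamma(0,\frac12+x,\frac12-x)$ is $2a+2k+3b+3c$, and it is nonnegative by convexity. Therefore

$$\Gamma(0,1,0)=a+k+b+c\ge\frac{a+k}3\ge\frac a3+\frac k9=\Gamma(1/\sqrt3,0,0).\qquad\square$$

**Theorem 4** *If $d=4$ and Assumption 2 holds, then $V\le S\le V+\frac23\bar\lambda$. Hence $c_4^{\rm sos}=2/3$ unless P = NP.*

*Proof* By (14), we may assume $\tau>2/3$. Put $v=1-2/(3\tau)\in(0,1/3]$, and write $\Sigma=\sum_ia_ia_i^T$ with pairwise orthogonal $a_i$. Let $z=\sqrt v\sum_i\xi_ia_i$ with independent uniform signs $\xi_i$. Then $|z|^2=\tau-2/3$. Thus $|m|^2+|z|^2\le1/3$, and $m+z\in\mathcal B$.

Let $G_4$ be the homogeneous quartic part of $G$, which is nonnegative by convexity. A random sign and a standard Gaussian have the same first three moments, and their fourth moments are $1$ and $3$. With Lemma 3, this gives

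$$\mathbb E\,G(m+z)=\mathbb E\,G(m+\sqrt v\,g)-2v^2\sum_iG_4(a_i)\le L(G).$$

Consequently,

$$V\ge\mathbb E\,F(m+z)\ge|m|^2+\tau-\tfrac23-L(G)=S-\tfrac23 .$$

The matching lower bound is Theorem 1 with $\gamma_4=1/3$. □

### 5.3 Constraints of large degree

Applying (3) on the segment from $(r,0,0)$ to $(0,0,1)$ shows that $\Gamma(r,0,0)\le\Gamma(0,1,0)$ for $r^2=\gamma_d/2$. To match Theorem 1 we must gain a factor of two. We do this with a localized form of (3) and a maximum principle.

**Lemma 4** *For all sufficiently large even $d$, every admissible $\Gamma$ of degree at most $d$ satisfies*

$$\Gamma(\sqrt{\theta_d},0,0)\le\Gamma(0,1,0),\qquad\text{where }\theta_d:=(1-31d^{-1/6})\gamma_d .$$

*Proof* We may assume $\Gamma(0,1,0)>0$, by adding $\delta(r^2+t^2+s^2)$ and letting $\delta\downarrow0$ at the end. We then scale so that $\Gamma(0,1,0)=1$. Put

$$\epsilon=d^{-1/6},\qquad\beta=d^{7/6},\qquad\eta=d^{-4/3},\qquad\omega=(1-30\epsilon)\gamma_d .$$

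These satisfy $\beta\eta=\epsilon$ and $d^2/\beta=\beta\epsilon^2$. None of the largeness requirements on $d$ below depends on $\Gamma$.

*Step 1: a localized form of (3).* Let $h$ be a convex univariate polynomial of degree at most $d$, and put $b(x)=h(x)-h(0)-xh'(0)$. We claim that

$$(1-3\epsilon)\,\frac{\gamma_d}2\,h''(0)\le\frac{b(\eta)}\eta+2\epsilon\,b(1).\tag{15}$$

Choose an odd integer $k\in[d^{5/6},d^{5/6}+2]$. The formula

$$\pi(\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2$$

defines a polynomial $\pi$ of degree $k-1$. It satisfies $\pi(0)=1$ and $0\le\pi(x)\le\min\{1,1/(k^2x)\}$ on $(0,1]$. For $\eta\le x\le1$ we have $\pi(x)\le\epsilon^2$. For $0<x<\eta$ we have

$$(1-x)\pi(x)-\Big(1-\frac x\eta\Big)\le\min\Big\{\frac x\eta,\frac1{k^2x}\Big\}\le\frac1{k\sqrt\eta}\le\epsilon .$$

Since $\eta\le1/2$, it follows that

$$(1-x)\pi(x)\le(1-x/\eta)_++2\epsilon(1-x)\qquad\text{on }[0,1].$$

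Multiply this by $h''\ge0$ and integrate over $[0,1]$. The right-hand side becomes that of (15). By Lemma 1 applied to $\pi h''$, the left-hand side is at least $\gamma_{d+k-1}h''(0)/2$. Finally, $\gamma_{d+k-1}\ge\gamma_d\,d^2/(d+k)^2\ge(1-3\epsilon)\gamma_d$. This proves (15).

*Step 2: a barrier.* On the quadrant $r,t\ge0$ define

$$u(r,t)=\Gamma(r,t,0),\qquad\ell(r,t)=t+\frac{r^2}\omega,\qquad W(\ell)=\ell+e^{\beta(\ell-1+\epsilon^2)} .$$

We will show that $u\le W(\ell)$ on the whole quadrant. At $t=0$ and $r^2=(1-\epsilon)\omega\ge\theta_d$, this gives

$$u(r,0)\le1-\epsilon+e^{-d(1-\epsilon)}\le1,$$

which proves the lemma.

For a point $p$ of the quadrant, the polynomial $\alpha\mapsto u(\alpha p)$ takes values in $[0,u(p)]$ on $[0,1]$. Chebyshev's extremal inequality therefore gives

$$u(\alpha p)\le T_d(2\alpha-1)\,u(p)\le e^{2d\sqrt{\alpha-1}}\,u(p)\qquad\text{for }\alpha\ge1,\tag{16}$$

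where $T_d$ is the Chebyshev polynomial. For $t\le1$, convexity gives $u(0,t)\le t$. For $t\ge1$, we use (16) with $p=(0,1)$ and the estimate $2d\sqrt{t-1}\le\beta(t-1)+d^2/\beta$. In both cases $u(0,t)\le W(t)$, so the barrier holds on the axis $r=0$.

Suppose that it fails elsewhere. The ratio $u/W(\ell)$ is continuous and tends to zero at infinity. It therefore attains a maximum $\kappa>1$ at a point $p=(r,t)$ with $r>0$. From now on, $\ell$ denotes $\ell(p)$.

We first show that $\ell\le2$. By (16) and $\ell(p/2)\le\ell/2$,

$$\kappa W(\ell)=u(p)\le e^{2d}u(p/2)\le e^{2d}\kappa W(\ell/2).$$

If $\ell>2$, then $W(\ell/2)\le2e^{\beta(\ell/2-1+\epsilon^2)}$. This would give $e^\beta\le2e^{2d}$, which is false for large $d$.

*Step 3: a contradiction at the maximum.* Put $P=\kappa W'(\ell)\ge1$ and $\mu=t+2r^2/\omega\in[0,4]$. The first-order conditions at $p$ give

$$u_r=2Pr/\omega,\qquad t\,u_t=Pt,$$

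where the second identity is trivial if $t=0$. Consider the convex polynomial

$$h(x)=\Gamma\big((1-x)r,\,(1-x)t,\,x\big).$$

By (13), the derivatives $\Gamma_s$, $\Gamma_{rs}$ and $\Gamma_{ts}$ vanish at $s=0$. Using also the convexity of $u$, we find

$$h(0)=\kappa W(\ell),\quad h(1)=1,\quad h'(0)=-P\mu,\quad h''(0)\ge\Gamma_{ss}(r,t,0)=\frac{2P}\omega .$$

In particular, $b(1)\le1+4P\le5P$.

Next we bound $b(\eta)$. For $t',s'\ge0$, the point $(r',t',s')$ is a convex combination of $(r',t'+s',0)$ and $(r',0,t'+s')$. By (12), this implies $\Gamma(r',t',s')\le u(r',t'+s')$. Hence

$$h(\eta)\le u\big((1-\eta)r,\,(1-\eta)t+\eta\big)\le\kappa W(\ell+\Delta),\qquad\Delta=\eta(1-\mu)+\eta^2\frac{r^2}\omega .$$

Here $|\Delta|\le4\eta$. Between $\ell$ and $\ell+\Delta$ we have $W''\le\beta e^{4\epsilon}W'(\ell)\le2\beta W'(\ell)$. Taylor's formula gives

$$h(\eta)\le h(0)+P(\Delta+\beta\Delta^2)\le h(0)+P\eta\,(1-\mu+17\epsilon).$$

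Thus $b(\eta)\le P\eta(1+17\epsilon)$. Inserting these bounds into (15) and dividing by $P$, we obtain

$$\frac{1-3\epsilon}{1-30\epsilon}\le1+27\epsilon .$$

This is impossible, because $(1-30\epsilon)(1+27\epsilon)=1-3\epsilon-810\epsilon^2$. □

**Theorem 5** *For all sufficiently large even $d$, Assumption 2 implies*

$$V\le S\le V+(1-\theta_d+12\theta_d^2)\,\bar\lambda .$$

*Hence, unless P = NP, as $d\to\infty$ through even integers,*

$$c_d^{\rm sos}=1-\frac{8}{d^2}\big(1+O(d^{-1/6})\big).$$

*Proof* Write $\theta=\theta_d\le1/4$. By (14), we may assume $\tau>1-\theta$, so that $|m|\le1/2$. Let $z=\sqrt\theta\,g$ if $\sqrt\theta\,|g|\le1/2$, and let $z=0$ otherwise. Then $m+z\in\mathcal B$ and $\mathbb E\,z=0$. Since $\mathbb E|g|^4\le3\tau^2\le3$, we have

$$\mathbb E|z|^2\ge\theta\tau-4\theta^2\,\mathbb E|g|^4\ge\theta\tau-12\theta^2 .$$

The function $a\mapsto G(m+a)-G(m)-\nabla G(m)^Ta$ is nonnegative and vanishes at $a=0$, so truncation does not increase its mean. By Lemma 4,

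$$\mathbb E\,G(m+z)\le\mathbb E\,G(m+\sqrt\theta\,g)\le L(G).$$

With (10), we conclude that $V\ge\mathbb E\,F(m+z)\ge S-(1-\theta)\tau-12\theta^2$. The matching lower bound is Theorem 1. □

**Remark 2** If $L$ is the expectation of a random vector $X$ with $d$ finite moments, then Lemma 2 needs only convexity of $G$. Thus every convex polynomial $G$ of degree at most $d$ satisfies

$$\mathbb E\,G(X)\ge\mathbb E\,G(\mathbb EX+\sqrt\theta\,g),\qquad g\sim\mathcal N(0,\operatorname{Cov}X),$$

with $\theta=1/3$ for $d=4$, and with $\theta=\theta_d$ for large even $d$.

**Remark 3** The feasible set of (9) depends neither on $F$ nor on $\bar\lambda$. Theorems 4 and 5 therefore hold with the best certifiable curvature bound, which need not be computed. If $F(x,w)$ is affine in the decision $x$, then $S(x)\le0$ is a convex constraint that implies (1).

## 6 Conclusions

We have determined how far the guarantee $M\le V+\bar\lambda$ can be improved for polynomial constraints on a ball. Unless P = NP, the best polynomial-time improvement is of order $\bar\lambda/d^2$. This includes odd degrees, since $c_{d-1}\le c_d\le c_{d+1}$. In particular, no constant below one is attainable for all degrees.

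The optimal constant is $1/3$ for cubics under ETH. With a sum-of-squares certificate, and unless P = NP, it is $2/3$ for quartics and $1-(8+o(1))/d^2$ for large even $d$.

Two questions remain open. Lemma 4 is asymptotic and applies only to very large degrees, and we do not know whether $c_d^{\rm sos}=1-\gamma_d$ holds exactly for even $d\ge6$. We also do not know whether the factor three between the improvements in Theorems 1 and 2 can be removed without a certificate.
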